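# Proper learning of functions of k terms with a prescribed outer function: the exact dependence on smoothness

Claude

*Autonomous unpublished manuscript*

**Summary:** Let $\mathcal T_n$ be the class of terms on $n$ variables and $\mathcal F_k$ the class of Boolean functions of $k$ variables, with $k$ constant. Sakai, Takimoto and Maruoka properly learned $\mathcal F_k\circ\mathcal T_n^{\,k}$ under $p$-smooth distributions in time $\mathrm{poly}(n)/(\varepsilon p^{k+1})$. We extend their theorem to every class $\mathcal G\circ\mathcal T_n^{\,k}$ with $\mathcal G\subseteq\mathcal F_k$, and we determine the optimal exponent of $1/p$ for each such class. To every $g\in\mathcal F_k$ we attach an explicit integer $\rho(g)\le k-1$. A target $g(t_1,\dots,t_k)$ can be learned by a hypothesis $g(u_1,\dots,u_k)$, with the same $g$, in time $\mathrm{poly}(n)/(\varepsilon p^{\rho(g)})$. Unless NP = RP, no smaller exponent is possible, even if the hypothesis may be any function of any constant number of terms. The optimal exponent for $\mathcal F_k\circ\mathcal T_n^{\,k}$ is $k-1$. Under the same assumption, distribution free proper learning is possible exactly when $\rho(g)=0$.

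## 1 Introduction

In Valiant's PAC model [11], requiring the hypothesis to have the same form as the target can make an easy problem hard. Consider the classes

$$\mathcal G\circ\mathcal T_n^{\,k}=\{g(t_1,\dots,t_k)\mid g\in\mathcal G,\ t_1,\dots,t_k\in\mathcal T_n\},\qquad \mathcal G\subseteq\mathcal F_k .$$

Pitt and Valiant [9] proved that proper learning is NP-hard for $\mathcal G=\{\mathrm{OR}\}$. Blum and Singh [5] extended this to every symmetric outer function except AND, NAND and the constants. They also showed that all these classes are learnable by larger DNF formulas. For DNF, the hardness persists when the hypothesis may have more terms than the target [1, 8]. Work on algorithms with unrestricted membership queries is described in [2].

Sakai, Takimoto and Maruoka [10] obtained a positive result for $p$-smooth distributions, under which changing one bit changes the probability of a vector by a factor of at most $1/p$. Their algorithm properly learns $\mathcal F_k\circ\mathcal T_n^{\,k}$ in time $O\big(n^{2^{k+4}k^3}\ln(n/\delta)/(\varepsilon p^{k+1})\big)$. It may replace the outer function, so it does not promise, for example, to learn a parity of $k$ terms by a parity of $k$ terms. They left open whether $\mathcal F_k\circ\mathcal T_n^{\,k}$ is properly learnable without smoothness. The same distributions were later studied, together with local membership queries, by Awasthi, Feldman and Kanade [3].

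In this paper we determine how much smoothness proper learning needs, for every outer function. Theorem 1 gives a proper learner for $\mathcal G\circ\mathcal T_n^{\,k}$, in the model of [10], with running time

$$O\left(\frac{n^{(k+7)2^k}\ln(2/\delta)}{\varepsilon\,p^{\rho(\mathcal G)}}\right),\qquad \rho(\mathcal G)=\max_{g\in\mathcal G}\rho(g).$$

Theorem 2 shows that the exponent $\rho(\mathcal G)$ is optimal unless NP = RP. Some of its values are as follows.

| Outer function | Optimal exponent of $1/p$ |
|---|---|
| arbitrary (the class of [10]) | $k-1$ |
| OR | $k-1$ |
| at least $j$ out of $k$ | $k-j$ |
| parity | $\lfloor\log_2k\rfloor-1$ or $\lfloor\log_2k\rfloor$ |

As consequences, we extend the classification of Blum and Singh from symmetric functions to all functions, and we answer the question of [10] negatively for every $k\ge2$, assuming NP ≠ RP. We have not optimized the exponent of $n$. Our time bound is smaller than that of [10] in both $n$ and $1/p$, but our sample size is polynomial in $n$, whereas theirs is logarithmic in $n$.

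Several ingredients come from earlier work. Isolating examples by one violated literal from each false term is the technique of [5, 10]. Our deletion step is a form of Valiant's elimination algorithm, and is related to Horn propagation and to the closure algorithms of [7]. The lower bound combines the coloring encoding of [9], replication of variables as used against local queries in [4], and a theorem of Guruswami and Lee [6]. The new ingredients are the parameter $\rho$, the closure property in Lemma 1, and an algorithm that exploits this property without identifying the terms.

## 2 Preliminaries

Throughout, $k$ is constant, $[k]=\{1,\dots,k\}$, and $O(\cdot)$ hides factors that depend on $k$. A term is written as a set of literals, and $y\in t$, $t\subseteq t'$ and $t\cup t'$ refer to these sets. The empty term is TRUE, and a contradictory term is FALSE. Inside a probability, a term denotes the event that it is satisfied.

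The target $f$ is assumed to be nonconstant. The learner has two oracles, which draw examples from a distribution $D^1$ on $f^{-1}(1)$ and a distribution $D^0$ on $f^{-1}(0)$. The next two definitions follow [10].

**Definition 1** *A distribution $D$ on $\{0,1\}^n$ is $p$-smooth if $D(v)\ge pD(v')$ whenever $v$ and $v'$ differ in one bit. The pair $(D^0,D^1)$ belongs to $\mathcal S_p$ if, for some $p$-smooth $D$, each $D^b$ is $D$ conditioned on $f=b$.*

**Definition 2** *A function $h$ $\varepsilon$-approximates $f$ if $D^b(h\ne b)<\varepsilon$ for $b=0,1$. An algorithm learns a class under $\mathcal S_p$ if, given $n,p,\varepsilon,\delta$, it outputs an $\varepsilon$-approximation with probability at least $1-\delta$, for every target in the class and every pair in $\mathcal S_p$. It is proper if its output belongs to the class.*

We regard $g\in\mathcal F_k$ as a function on subsets of $[k]$, and call $g(A)$ the *label* of $A$. Let $T=(t_1,\dots,t_k)$ and $f=g\circ T$. The *pattern* of a vector $v$ and the *type* of a literal $y$ are

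$$T(v)=\{i\mid t_i(v)=1\},\qquad K(y)=\{i\mid y\in t_i\}.$$

Thus $T(v)$ is the complement of the union of the types of the literals false at $v$. For $A\subseteq[k]$, put $\tau_A=\bigcup_{i\in A}t_i$.

**Definition 3** *Let $d\ge1$. An obstruction of depth $d$ for $g$ consists of a family $\mathcal K$ of subsets of $[k]$ and sets $A_1,\dots,A_s\subseteq[k]$, $s\ge1$, such that the following hold for $B=[k]\setminus\bigcup\mathcal K$.*

1. *Each $[k]\setminus A_j$ is a union of members of $\mathcal K$, and $A_1\cap\dots\cap A_s=B$.*
2. *$g(A_j\setminus K)\ne g(B)$ for every $j$ and every union $K$ of fewer than $d$ members of $\mathcal K$, including the empty union.*

*Let $\rho(g)$ be the largest depth of an obstruction for $g$, and let $\rho(g)=0$ if there is none.*

Informally, the $A_j$ share a label that their intersection does not have, and removing fewer than $d$ types from any one of them does not reveal this. Note that necessarily $s\ge2$.

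**Proposition 1**

*(a) $\rho(g)\le k-1$ for every $g\in\mathcal F_k$.*

*(b) $\rho(g)=0$ if and only if both $g^{-1}(0)$ and $g^{-1}(1)$ are closed under intersection.*

*(c) If $1\le j\le k$ and $g(A)=1$ exactly when $|A|\ge j$, then $\rho(g)=k-j$.*

*(d) If $g$ is parity, then $\lfloor\log_2k\rfloor-1\le\rho(g)\le\lfloor\log_2k\rfloor$.*

**Proof:** In an obstruction of depth $d$, the sets $A_1,\dots,A_s$ are not all equal. So one of them, say $A$, has at most $k-1$ elements.

(a) At most $k-1$ members of $\mathcal K$ cover $A\setminus B$, and removing them from $A$ leaves $B$.

(b) An obstruction violates closure. Conversely, if $g(A_1)=g(A_2)\ne g(A_1\cap A_2)$, then $\mathcal K=\{[k]\setminus A_1,[k]\setminus A_2\}$ gives an obstruction of depth 1.

(c) In an obstruction we have $|B|<j\le|A|$. Removing at most $|A|-j+1\le k-j$ suitable members of $\mathcal K$ from $A$ leaves fewer than $j$ elements, so $d\le k-j$. For $j<k$, depth $k-j$ is attained by the family of singletons and the sets $A_i=[k]\setminus\{i\}$.

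(d) Choose $K_1,\dots,K_e\in\mathcal K$ with $g(A\setminus\bigcup_lK_l)=g(B)$ and $e$ minimum. Then $e\ge d$. Over GF(2), the polynomial $\sum_{i\in A}\prod_{l:\,i\in K_l}z_l$ takes the value $g(B)$ only at $z=0$. It is therefore the OR or the NOR of $e$ variables, and has at least $2^e-1$ monomials. Hence $2^d\le k$.

Conversely, suppose that $d\ge1$ and $2^{d+1}\le k$. Take disjoint sets $A_1,A_2\subseteq[k]$, and index the elements of each by the nonempty subsets of $[d]$. Let $\mathcal K$ consist of $[k]\setminus(A_1\cup A_2)$ and, for each $c\in\{1,2\}$ and $l\in[d]$, the set of elements of $A_c$ whose index contains $l$. Then $B=\emptyset$. Removing fewer than $d$ members from $A_c$ leaves $2^a-1$ elements for some $a\ge1$, and this number is odd. □

## 3 Learning algorithm

Fix a target $f=g\circ T$. The algorithm maintains terms $U=(u_1,\dots,u_k)$ with $u_i\supseteq t_i$, and deletes literals from them. Suppose that every pattern occurring in some group of examples contains $i$. Then any literal violated in that group can be deleted from $u_i$. This corrects the hypothesis as long as the intersection of the patterns in a group has the same label as the patterns themselves. We first show how to form constantly many groups with this property.

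For each pair of distinct indices $i,i'$ such that $t_i$ and $t_{i'}$ contain opposite literals, fix one variable on which this happens. These at most $\binom k2$ variables, and both literals of each, are called *pivots*. All other literals are *ordinary*. Define

$$\mathit{sens}(A)=\{y\text{ ordinary}\mid g(A\setminus K(y))\ne g(A)\}.$$

The type of every $y\in\mathit{sens}(A)$ meets $A$, so $\mathit{sens}(A)\subseteq\tau_A$.

A set $A'$ is *near* $A$ if $g(A')=g(A)$ and

$$A'=A\setminus(K_1\cup\dots\cup K_e),\qquad 0\le e<\rho(g),\tag{1}$$

where $K_1,\dots,K_e$ are distinct types of ordinary literals, each of which meets $A$.

The algorithm keeps a list $\mathcal L$ of terms, indexed by pivot literals and by subsets of $[k]$. It has at most $\sigma=2^k+k^2$ entries. The list is *correct* if it has the entry $\{y\}$ for every pivot literal $y$, and if its entry with index $A$, whenever present, is $\mathit{sens}(A)$. A set $A$ is *explored* if $\mathcal L$ has an entry for every $A'$ near $A$. The *profile* of a vector is the set of indices of the entries that it satisfies.

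**Lemma 1** *Let $\mathcal L$ be correct. Suppose that $v^1,\dots,v^s$ have the same profile, and that their patterns $A_1,\dots,A_s$ are explored and have label $b$. Then $g(A_1\cap\dots\cap A_s)=b$.*

**Proof:** Let $B=\bigcap_jA_j$, and suppose that $g(B)\ne b$. Let $F$ be the set of literals that are false at one or more of the $v^j$. The family $\mathcal K=\{K(y)\mid y\in F\}$ satisfies condition 1 of Definition 3. There is no obstruction of depth $\rho(g)+1$. Hence there are an index $j$ and literals $y_1,\dots,y_e\in F$, with $e\le\rho(g)$, such that

$$g\big(A_j\setminus(K(y_1)\cup\dots\cup K(y_e))\big)\ne b .$$

Take $e$ minimum. Then $e\ge1$, the types $K(y_l)$ are distinct, and each of them meets $A_j$. So each $y_l$ is true at $v^j$ and false at another of the vectors. Since the profiles agree, each $y_l$ is ordinary.

By minimality, $A'=A_j\setminus\bigcup_{l<e}K(y_l)$ has label $b$. Thus $A'$ is near $A_j$, and $\mathit{sens}(A')$ is an entry of $\mathcal L$. The vector $v^j$ satisfies this entry, because $\mathit{sens}(A')\subseteq\tau_{A_j}$. Another of the vectors violates it, because $y_e\in\mathit{sens}(A')$. This contradicts the equality of the profiles. □

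To explore $A$, the algorithm finds a subcube on which the pattern is constantly $A$ and inspects nearby subcubes. A *guard* for $A$ is a term $r=\{\neg y_i\mid i\notin A\}$, with $y_i\in t_i$, that contains no ordinary literal of $\tau_A$. There are at most $(2n)^k$ guards for $A$. For a term $Y$ and $J\subseteq Y$, let $Y^J$ be obtained from $Y$ by negating the literals in $J$.

**Lemma 2**

*(a) Every vector with pattern $A$ satisfies a guard for $A$.*

*(b) Let $r$ be a guard for $A$, let $Y\supseteq\tau_A\cup r$ be satisfiable, and let $J\subseteq Y\setminus r$. Then every vector satisfying $Y^J$ has pattern $A\setminus\bigcup_{y\in J}K(y)$.*

**Proof:** (a) Let $T(v)=A$ and $i\notin A$. If $t_i$ contains the negation of a literal of some $t_{i'}$ with $i'\in A$, then it contains such a negation on the pivot variable of this pair. Take that negation as $y_i$. Otherwise take any $y_i\in t_i$ that is false at $v$. In this case $\neg y_i\notin\tau_A$.

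(b) The term $Y^J$ contains $r$, so the terms outside $A$ are false. For $i\in A$ we have $t_i\subseteq Y$, so $t_i$ is true exactly when it contains no literal of $J$. □

We can now describe the algorithm for $\mathcal G\circ\mathcal T_n^{\,k}$. Put

$$\Lambda=9n(4n)^k,\qquad \nu_j=\frac{\varepsilon\,\Lambda^{j-k-1}}{2^{\sigma+k+4}\,n}\quad(0\le j\le k+1),$$

$$\beta=\nu_0\,p^{\rho(\mathcal G)},\qquad m=\Big\lceil\frac{16}{\beta}\ln\frac{8\cdot3^\sigma4^n}{\delta}\Big\rceil .$$

The algorithm draws $m$ examples from each $D^b$. Let $\hat D^b$ denote their empirical distribution. For a profile $\pi$ and a set $B\subseteq[k]$, the current $\mathcal L$ and $U$ define the region

$$Z(\pi,B)=\{v\mid v\text{ has profile }\pi,\text{ and }u_i(v)=1\text{ for all }i\in B\}.$$

The algorithm needs $O(\log n)$ bits of information about the target, and it tries all possibilities. An *advice* consists of the following.

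- A function $g\in\mathcal G$, and at most $\binom k2$ variables to be treated as pivots.
- A partial map $K\mapsto y_K$ from subsets of $[k]$ to literals. It is intended to give one ordinary literal of each type that has one. The algorithm uses its domain as the set of types in (1).
- A sequence of at most $2^k+1$ *phases*. Each phase has an integer $0\le N\le2kn$ and a table $\varphi$ assigning a subset of $[k]$ to each triple $(b,\pi,B)$. Each phase except the last also has a tuple $(A,\pi,B,r)$, where $A\subseteq[k]$ and $r$ is a term of at most $k$ literals.

The algorithm is given in Figure 1. A run is abandoned if its advice calls for an undefined operation.

> **Procedure RUN**(advice)
>
> 1. Set each $u_i$ to the set of all $2n$ literals. Let $\mathcal L$ consist of the entries $\{y\}$ for the pivot literals $y$.
> 2. For each phase, do the following.
>    - *Deletion.* Repeat $N$ times: take the first $(b,\pi,B,i,y)$, in a fixed order, such that
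>      $$i\in\varphi(b,\pi,B),\qquad y\in u_i,\qquad \hat D^b(Z(\pi,B)\wedge\neg y)>2\nu_{k+1},$$
>      and delete $y$ from $u_i$.
>    - *Exploration* (omitted in the last phase). With the tuple $(A,\pi,B,r)$ of the phase and $b=g(A)$, set
>      $$Y=\{y\mid \hat D^b(Z(\pi,B)\wedge r\wedge\neg y)\le2\nu_{|A|}\}.$$
>      For each $A'$ near $A$, choose a representation (1), let $J=\{y_{K_1},\dots,y_{K_e}\}$, and store in $\mathcal L$, with index $A'$, the term
>      $$\{y\in Y\setminus(r\cup J)\mid y\text{ is ordinary and }\hat D^b(Y^{J\cup\{y\}})=0\}.$$
> 3. Return $g\circ U$.
>
> **Algorithm PROPER**$(n,p,\varepsilon,\delta)$
>
> 1. Draw $m$ examples from each oracle.
> 2. Let $\mathcal H$ be the set of hypotheses returned by RUN over all advice.
> 3. Draw $m'=\lceil(32/\varepsilon)\ln(4|\mathcal H|/\delta)\rceil$ new examples from each oracle. Output a member of $\mathcal H$ whose error rate on each of the two new samples is below $3\varepsilon/4$.

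Figure 1: Algorithm PROPER

## 4 Correctness

Assume that $(D^0,D^1)\in\mathcal S_p$. The target determines at most $\sigma$ terms that can occur in a correct list. A *test event* requires some of these terms to be true, some of them to be false, and one further arbitrary term to be true. There are at most $3^\sigma4^n$ test events. While $\mathcal L$ is correct, every event measured by RUN is a test event.

**Lemma 3** *With probability at least $1-\delta/2$, the following hold for both values of $b$, every test event $E$, and every $\lambda\ge\beta$:*

$$D^b(E)\le\lambda\Rightarrow\hat D^b(E)\le2\lambda,\qquad \hat D^b(E)\le2\lambda\Rightarrow D^b(E)\le4\lambda,\qquad D^b(E)\ge\beta\Rightarrow\hat D^b(E)>0.\tag{2}$$

**Proof:** We use Chernoff bounds. If $D^b(E)\ge\beta/2$, then $\hat D^b(E)$ is within a factor 2 of $D^b(E)$, except with probability at most $2e^{-\beta m/16}$. If $D^b(E)<\beta/2$, then $\hat D^b(E)<\beta$, except with probability at most $e^{-\beta m/6}$. Either conclusion implies (2). A union bound completes the proof. □

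In Lemmas 4 to 6 we assume (2), and we consider advice with the true $g$, the true pivots and a map $K\mapsto y_K$ as intended.

Call $A$ *heavy* in a region $Z$ if

$$D^{g(A)}(Z\wedge[T=A])\ge\nu_{|A|+1}/2^k .$$

For $0\le j\le k+1$, the vectors of $Z$ whose pattern has fewer than $j$ elements and is not heavy have total $D^b$-probability at most $\nu_j$. A heavy pattern is *minimal* if no proper subset with the same label is heavy in $Z$.

**Lemma 4** *Let $\mathcal L$ be correct, and let $A$ be a minimal heavy pattern in $Z=Z(\pi,B)$. For some $r$, exploration with $(A,\pi,B,r)$ keeps $\mathcal L$ correct and makes $A$ explored.*

**Proof:** Let $b=g(A)$ and $\nu=\nu_{|A|}$. By Lemma 2(a), some guard $r$ for $A$ satisfies

$$D^b(Z\wedge r)\ge\frac{\Lambda\nu}{2^k(2n)^k}=9n\nu .$$

Consider the term $Y$ computed with this $r$. Clearly $r\subseteq Y$. If $y\in\tau_A$, every vector in $Z\wedge r\wedge\neg y$ has a pattern properly contained in $A$. By minimality, these vectors have $D^b$-probability at most $\nu$, so $y\in Y$ by (2). Hence $Y\supseteq\tau_A\cup r$.

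Again by (2), each $y\in Y$ satisfies $D^b(Z\wedge r\wedge\neg y)\le4\nu$. Therefore

$$D^b(Y)\ge9n\nu-2n\cdot4\nu\ge\nu_0 .\tag{3}$$

In particular $Y$ is satisfiable, and $f=b$ on $Y$ by Lemma 2(b).

Let $A'$ be near $A$, with $J$ as in the algorithm. The members of $J$ are ordinary literals of $\tau_A$, so $J\subseteq Y\setminus r$. Likewise $\mathit{sens}(A')\subseteq Y\setminus r$. Moreover, $\mathit{sens}(A')$ is disjoint from $J$, because the types of the members of $J$ do not meet $A'$.

Now let $y\in Y\setminus(r\cup J)$ be ordinary. By Lemma 2(b), $f$ has the constant value $g(A'\setminus K(y))$ on $Y^{J\cup\{y\}}$. If $y\in\mathit{sens}(A')$, this value is not $b$, so $\hat D^b(Y^{J\cup\{y\}})=0$.

Otherwise both $Y$ and $Y^{J\cup\{y\}}$ lie in $f^{-1}(b)$. Flipping $|J|+1\le\rho(g)$ fixed bits maps the first subcube bijectively onto the second. Smoothness and (3) give

$$D^b(Y^{J\cup\{y\}})\ge p^{\rho(g)}D^b(Y)\ge\beta ,$$

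so $\hat D^b(Y^{J\cup\{y\}})>0$. Thus the stored term is exactly $\mathit{sens}(A')$. □

For a correct list, define the *true table* as follows. Let $\mathcal A(b,\pi,B)$ be the family of explored sets $A\supseteq B$ with label $b$ that occur as the pattern of some vector with profile $\pi$. Put $\varphi(b,\pi,B)=\bigcap\mathcal A(b,\pi,B)$ if this family is nonempty, and $\varphi(b,\pi,B)=\emptyset$ otherwise. The true table does not depend on $U$, so it stays fixed during the deletions of a phase.

A state $(\mathcal L,U)$ is *valid* if $\mathcal L$ is correct and $u_i\supseteq t_i$ for all $i$. A valid state is *safe* if every minimal heavy pattern in every region $Z(\pi,B)$ is explored.

**Lemma 5** *Suppose that the state is safe and that $\varphi$ is the true table.*

*(a) A deletion leaves the state valid.*

*(b) If no deletion is available, then $D^b(g\circ U\ne b)\le\varepsilon/2$ for $b=0,1$.*

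**Proof:** Let $Z=Z(\pi,B)$. By validity, the pattern of every vector in $Z$ contains $B$. Each heavy pattern of label $b$ contains a minimal one, and by safety that minimal pattern belongs to $\mathcal A(b,\pi,B)$. Hence every heavy pattern of label $b$ contains $\varphi(b,\pi,B)$, and there is no such pattern if $\mathcal A(b,\pi,B)$ is empty.

(a) Let $i\in\varphi(b,\pi,B)$ and $y\in t_i$. The pattern of a vector violating $y$ omits $i$. So no vector of label $b$ in $Z\wedge\neg y$ has a heavy pattern, and $D^b(Z\wedge\neg y)\le\nu_{k+1}$. By (2), $y$ is not deleted from $u_i$.

(b) For each $\pi$ and each $B$ with $g(B)\ne b$, let $E\subseteq Z(\pi,B)$ be the set of vectors with profile $\pi$ and $U(v)=B$. If $\mathcal A(b,\pi,B)$ is empty, then $D^b(E)\le\nu_{k+1}$.

Otherwise $\varphi(b,\pi,B)$ contains $B$ and, by Lemma 1, has label $b$. So there is an $i\in\varphi(b,\pi,B)\setminus B$. Every vector of $E$ violates some $y\in u_i$. Since no deletion is available, (2) gives $D^b(Z(\pi,B)\wedge\neg y)\le4\nu_{k+1}$ for each $y\in u_i$. Thus $D^b(E)\le8n\nu_{k+1}$.

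There are at most $2^{\sigma+k}$ pairs $(\pi,B)$, and $2^{\sigma+k}\cdot8n\nu_{k+1}=\varepsilon/2$. □

**Lemma 6** *For some advice, RUN returns a hypothesis $h=g\circ U$ with $D^b(h\ne b)\le\varepsilon/2$ for $b=0,1$.*

**Proof:** We construct the phases along the run. The initial state is valid. In each phase we use the true table, and we make deletions as long as the state is safe and a deletion is available. Let $N$ be the number of deletions made. Then $N\le2kn$, and the state remains valid by Lemma 5(a).

If the resulting state is safe, we declare the phase to be the last and apply Lemma 5(b). Otherwise some region has an unexplored minimal heavy pattern, and we end the phase by exploring it as in Lemma 4. Explored sets remain explored, so this happens at most $2^k$ times. □

**Lemma 7** *Algorithm PROPER runs in time $O\big(n^{(k+7)2^k}\ln(2/\delta)/(\varepsilon p^{\rho(\mathcal G)})\big)$.*

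**Proof:** There are $O(n^{\binom k2})$ choices of pivots, $O(n^{2^k})$ choices of the map $K\mapsto y_K$, and $O(n^{(k+1)2^k+1})$ choices of phases. A run, together with the final test of its hypothesis, takes time $O(n^3m)$. Also

$$m=O\big(n^{(k+1)^2+2}\ln(2/\delta)/(\varepsilon p^{\rho(\mathcal G)})\big).$$

The exponents of $n$ add up to $(k+2)2^k+\frac32k(k+1)+7\le(k+7)2^k$. □

**Theorem 1** *Let $k$ be constant, and let $\mathcal G\subseteq\mathcal F_k$ be nonempty. For every $0<p\le1$, Algorithm PROPER properly learns $\mathcal G\circ\mathcal T_n^{\,k}$ under $\mathcal S_p$ in time*

$$O\left(\frac{n^{(k+7)2^k}\ln(2/\delta)}{\varepsilon\,p^{\rho(\mathcal G)}}\right).$$

**Proof:** By Lemmas 3 and 6, with probability at least $1-\delta/2$ some $h^*\in\mathcal H$ has both errors at most $\varepsilon/2$. By Chernoff bounds, $h^*$ fails the final test with probability at most $2e^{-\varepsilon m'/24}$. A hypothesis with an error of at least $\varepsilon$ passes it with probability at most $e^{-\varepsilon m'/32}$. Summed over $\mathcal H$, these probabilities are at most $\delta/2$. Every member of $\mathcal H$ lies in $\mathcal G\circ\mathcal T_n^{\,k}$, and Lemma 7 gives the running time. □

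## 5 Optimality

A *rainbow $s$-coloring* of a hypergraph colors the vertices with $s$ colors so that every edge contains all $s$ colors. A hypergraph is *$c$-colorable* if its vertices can be colored with $c$ colors so that no edge is monochromatic. We use the following result.

**Proposition 2 (Guruswami and Lee [6])** *For all constants $s,c\ge2$, it is NP-hard to distinguish $2s$-uniform hypergraphs that have a rainbow $s$-coloring from those that are not $c$-colorable.*

Fix $g$ with $d=\rho(g)\ge1$, and an obstruction $\mathcal K,A_1,\dots,A_s$ of depth $d$. Let $B=\bigcap_jA_j$ and $b=1-g(B)$.

Given a $2s$-uniform hypergraph $H=(V,E)$ with $E\ne\emptyset$, introduce variables $x_{w,K,l}$ for $w\in V$, $K\in\mathcal K$ and $l\in[d]$. We say that $x_{w,K,l}$ belongs to $w$, and we let $n$ be the number of variables. The *vertex point* $a_w$ is zero exactly on the variables belonging to $w$. The *edge point* $a_e$ is the bitwise AND of the $a_w$ with $w\in e$.

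**Lemma 8** *If $H$ has a rainbow $s$-coloring, then some $f\in\{g\}\circ\mathcal T_n^{\,k}$ equals $b$ within Hamming distance $d-1$ of every vertex point, and equals $1-b$ within distance $d-1$ of every edge point.*

**Proof:** Let $\chi$ be the coloring. Put the literal $x_{w,K,l}$ into $t_i$ exactly when $i\in K$ and $K\cap A_{\chi(w)}=\emptyset$. Then every nonempty type is a member of $\mathcal K$. Condition 1 of Definition 3 gives $T(a_w)=A_{\chi(w)}$. Since every edge contains all colors, $T(a_e)=B$.

The zeros of these points come in groups of $d$ variables of the same type. So flipping fewer than $d$ bits makes no false term true, and it removes from the pattern a union of fewer than $d$ members of $\mathcal K$. Near $a_w$ the label is therefore $b$, by condition 2. Near $a_e$ the pattern remains $B$, because no member of $\mathcal K$ meets $B$. □

**Lemma 9** *If a function of $k'$ terms equals $b$ on all vertex points and $1-b$ on all edge points, then $H$ is $(2^{k'}+k')$-colorable.*

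**Proof:** Let $U$ be the tuple of terms. For each term containing a negated variable, choose one such variable and mark the vertex to which it belongs. Give each marked vertex a color of its own, and give every other vertex $w$ the color $U(a_w)$.

Suppose that an edge $e$ is monochromatic. Then it has no marked vertex. So each term containing a negated variable is false at $a_e$ and at every $a_w$ with $w\in e$. Every other term $u$ satisfies $u(a_e)=\bigwedge_{w\in e}u(a_w)$. Hence $U(a_e)=U(a_w)$ for $w\in e$, although the function takes different values at these points. □

**Theorem 2** *Fix $g\in\mathcal F_k$, an integer $k'\ge1$ and a real number $0\le\gamma<\rho(g)$. Suppose that an algorithm learns $\{g\}\circ\mathcal T_n^{\,k}$ under $\mathcal S_p$ for every $p$, with $\delta=1/4$ and with hypotheses in $\mathcal F_{k'}\circ\mathcal T_n^{\,k'}$. If it runs in time $\mathrm{poly}(n,1/\varepsilon,1/p)$ and draws at most $P(n,1/\varepsilon)\,p^{-\gamma}$ examples for some polynomial $P$, then NP = RP.*

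**Proof:** Take an instance $H$ of Proposition 2 with $c=2^{k'}+k'$. Put $M=|V|+|E|$ and $\varepsilon=1/(4M)$. Since $\gamma<d$, we can choose $p$, a power of $1/2$ with $1/p$ polynomial in $M$, such that

$$np\le\tfrac12,\qquad 2(np)^d\,P(n,1/\varepsilon)\,p^{-\gamma}\le\tfrac14 .$$

Let $R^b$ be the distribution obtained by choosing a uniformly random vertex point and flipping each bit independently with probability $p$. Define $R^{1-b}$ in the same way from the edge points. Run the learner, within its time and sample bounds, with $R^0$ and $R^1$ as its oracles. Accept if it returns a function of $k'$ terms that equals $b$ on all vertex points and $1-b$ on all edge points. This takes polynomial time. By Lemma 9, it never accepts a hypergraph that is not $c$-colorable.

Suppose that $H$ has a rainbow $s$-coloring, and take $f$ from Lemma 8. The distribution $D=(R^0+R^1)/2$ is a mixture of $p$-smooth product distributions, so it is $p$-smooth. Let $D^0,D^1$ be its conditional distributions with respect to $f$.

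At least $d$ bits are flipped with probability at most $\xi=(np)^d$. Thus, for $z=0,1$, we have $R^z(f=z)\ge1-\xi$ and $D(f=z)\le(1+\xi)/2$. It follows that $D^z(v)\ge R^z(v)/(1+\xi)$ whenever $f(v)=z$. The total variation distance between $D^z$ and $R^z$ is therefore at most $1-(1-\xi)/(1+\xi)\le2\xi$.

By the choice of $p$, the simulated run can be coupled with a run on $(D^0,D^1)$ so that the two differ with probability at most $1/4$. So the simulated run outputs an $\varepsilon$-approximation of $f$ with probability at least $1/2$. Every vertex point and edge point $a$ satisfies

$$D^{f(a)}(a)\ge D(a)\ge\frac{(1-p)^n}{2M}\ge\varepsilon .$$

An $\varepsilon$-approximation is thus correct on all these points, and we accept with probability at least $1/2$. □

Theorems 1 and 2, together with Proposition 1(a) and (c), settle the exponent for the class studied in [10].

**Corollary 1** *For constant $k\ge2$, the class $\mathcal F_k\circ\mathcal T_n^{\,k}$ is properly learnable under $\mathcal S_p$ in time $\mathrm{poly}(n)\ln(2/\delta)/(\varepsilon p^{k-1})$. Unless NP = RP, the exponent $k-1$ cannot be lowered.*

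The same proofs apply to arbitrary distributions. Following [3], an *$r$-local query* asks for the value of $f$ at a vector within Hamming distance $r$ of an example already drawn.

**Corollary 2** *Assume that NP ≠ RP. For constants $k$ and $r\ge0$, the class $\mathcal G\circ\mathcal T_n^{\,k}$ is properly learnable in polynomial time under all distributions with $r$-local queries if and only if $r\ge\rho(\mathcal G)$. In particular, it is properly learnable under all distributions from examples alone if and only if $g^{-1}(0)$ and $g^{-1}(1)$ are closed under intersection for every $g\in\mathcal G$. This condition fails for $\mathcal G=\mathcal F_k$ whenever $k\ge2$.*

**Proof:** Suppose that $r\ge\rho(\mathcal G)$, and run PROPER with $p=1$. Smoothness was used only in Lemma 4, to find the constant value of $f$ on $Y^{J\cup\{y\}}$. By (2) and (3), some example satisfies $Y$. Flipping in this example the variables of $J\cup\{y\}$ gives a $\rho(g)$-local query that returns the required value. The rest of the proof of Theorem 1 is unchanged.

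Suppose that $r<\rho(g)$ for some $g\in\mathcal G$. Use the reduction of Theorem 2 without flipping any bits, so that the oracles are uniform on the vertex points and on the edge points. Answer each query with the label of an example within distance $r$ of it. If $H$ has a rainbow coloring, Lemma 8 shows that this simulation is exact, and an $\varepsilon$-approximation is again correct on all vertex and edge points. By Lemma 9, we never accept if $H$ is not $c$-colorable. So a polynomial time proper learner would give NP = RP.

The remaining statements are the case $r=0$, combined with Proposition 1. □
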